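# Eigenvalues on symmetric cones as differences of second-order cone programs of polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differences of optimal value functions of linear programs over symmetric cones, and ask what it costs to use only half-lines and three-dimensional second-order cones. We show that every eigenvalue on a Euclidean Jordan algebra, and every coordinate of the projection onto its symmetric cone, is exactly such a difference, with a number of cones polynomial in the dimension. For real symmetric $n\times n$ matrices $O(n^5\log^2 n)$ cones suffice, and the data are rational and computable in polynomial time. The same quantities can be read off the solution of one second-order cone program of polynomial size, in which the matrix enters only the constant terms. Consequently, second-order cones can replace arbitrary symmetric cones at polynomial cost in diff-convex problems where each factor of the cone carries a single strictly positive linear constraint. Arbitrary linear constraints are not covered.

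**Keywords:** symmetric cone, Jordan algebra, diff-convex, second-order cone, extended formulation

**AMS Subject Classification:** 90C26, 90C22, 17C99, 15A18

## 1. Introduction

Fix a closed symmetric cone $\mathcal K$, linear maps $A,B$ and vectors $b,c$, and let

$$f(y):=\sup\{\langle B^*y+c,p\rangle \mid p\in\mathcal K,\ Ap=b\}.\tag{1}$$

Valkonen [15] extends primal-dual interior point methods to differences $f-\nu$ of two such functions. The theory there allows any symmetric cone, whereas the applications are built from Euclidean norms and need only second-order cones. The simplest function that seems to need more is the largest eigenvalue of a symmetric $n\times n$ matrix. It arises from the positive semidefinite cone and the constraint $\operatorname{tr}p=1$.

We ask how many second-order cones it takes to write this function as a difference $f-\nu$. Without the subtraction, no number is enough when $n\ge3$, by a theorem of Fawzi [4]; see also Averkov [1]. Even a constant-factor approximation of the set of unit-trace positive semidefinite matrices takes $\exp(\Omega(\sqrt n))$ three-dimensional cones, as shown by Song and Parrilo [12].

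With one subtraction, $O(n^5\log^2n)$ cones give the largest eigenvalue exactly, for all matrices at once. The same bound holds for every other eigenvalue and for the entries of the projection onto the cone. A polynomial bound holds in every Euclidean Jordan algebra (Theorem 5.3). It follows that the cones of higher rank can be eliminated at polynomial cost from the problems satisfying [15, Assumption 3.9], on which the non-degeneracy and initialisation results of that paper are based. We also obtain polynomial-size representations of several convex bodies, among them the convex hull of the rotation group, as Minkowski differences. We do not treat (1) with arbitrary $A$, and we make no claim of numerical efficiency.

The proof constructs an exact eigenvalue procedure that has no branches, and in which every intermediate quantity is a globally Lipschitz function of the matrix. Such a procedure has to cope with eigenvalue clusters at arbitrarily many different scales, although eigenvectors are discontinuous. We use averages of spectral projections in place of eigenvectors. Each round rescales the remaining cluster and removes at least one eigenvalue from it, so that $n$ rounds suffice whatever the gaps are.

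The closest earlier work is that of Hertrich and Loho [6]. They introduce the size of a difference of two linear programs as the virtual extension complexity of a polytope, and bound it by the size of a piecewise linear neural network. Section 3 is a version of that bound for second-order cones and for networks with feedback. It also draws on Hartman's composition theorem [5], on the simulation of arithmetic circuits by semidefinite programs [13], on the solution of complementarity problems by one linear program [8], and on the spectral radius condition for implicit networks [2]. Splitting a spectrum with the matrix sign function is classical [7, 9], and termination by rescaling and fixing one index per round is in the spirit of Tardos [14]. Scheiderer [11] gives second-order cone representations of smooth hyperbolicity cones, without polynomial size bounds. We know of no earlier exact representation of polynomial size for the functions considered here.

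Section 2 fixes notation. Section 3 introduces networks and converts them into cone programs. Section 4 builds exact spectral cut-offs, which Section 5 uses to prove the main theorem. Section 6 contains applications, and Section 7 discusses limitations.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

We follow the notation of [15] and refer to [3] for the theory. Let $\mathcal J$ be a Euclidean Jordan algebra with product $\circ$, unit $e$, rank $r$ and dimension $d$. In complexity bounds, $\log d$ is to be read as $\max\{1,\log d\}$.

Every $x\in\mathcal J$ can be written as $x=\sum_{i=1}^r\zeta_i(x)c_i$, with a Jordan frame $c_1,\dots,c_r$ and eigenvalues $\zeta_1(x)\ge\dots\ge\zeta_r(x)$. Elements in the span of one frame multiply coefficientwise. The elements $|x|$, $\operatorname{sign}x$ and $x_+$ are obtained by applying the scalar functions to the eigenvalues, and $x_+$ is the projection of $x$ onto the symmetric cone. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, its norm $\|\cdot\|_F$, and the norm $\|x\|_2=\max_i|\zeta_i(x)|$. Recall that $\|x\circ y\|_F\le\|x\|_F\|y\|_F$.

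The main example is the algebra $\mathbb S^n$ of real symmetric matrices, where $r=n$ and $d=n(n+1)/2$.

### 2.2. Squares and norms

We fix a formula for the square,

$$x^2=\sum_{j=1}^{\tau}\ell_j(x)^2q_j,\qquad |\ell_j(x)|\le\|x\|_2,\qquad \sum_{j=1}^\tau\|q_j\|_2\le2d^4,\tag{2}$$

with linear forms $\ell_j$ and elements $q_j\in\mathcal J$. Since the squares span $\mathcal J$, we have $\tau\ge d$.

One can always take $\tau\le2d^2$. Indeed, let $x_i$ be the coordinates of $x$ in an orthonormal basis $(v_i)$, so that $|x_i|\le r\|x\|_2$. Expand $x^2=\sum_{i,j}x_ix_j\,v_i\circ v_j$ and use the forms $(x_i\pm x_j)/(2r)$. In $\mathbb S^n$ one can take $\tau\le2n^3$, with rational data, by using the forms $(x_{ik}\pm x_{kj})/2$.

Let $\|x\|_1$ be the sum of the absolute values of the coordinates in an orthonormal basis. In $\mathbb S^n$ we take $\|x\|_1=\sum_{i,j}|x_{ij}|$ instead. In both cases

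$$\|x\|_2\le\|x\|_1\le2d\|x\|_2.\tag{3}$$

### 2.3. Representations

Write $V:=\{p\in\mathcal K\mid Ap=b\}$. The standing assumptions [15, (4)–(6)] on (1) amount to the following two conditions.

- **(A)** $V$ is bounded and meets the interior of $\mathcal K$.
- **(B)** $B^*y+A^*\lambda=0$ implies $y=0$ and $\lambda=0$.

The three-dimensional second-order cone is linearly isomorphic to $\mathbb S^2_+$, and we identify the two.

**Definition 2.1:** A function has a *representation of size $N$* if it equals $f-\nu$ everywhere, where $f$ and $\nu$ have the form (1) and satisfy (A) and (B), and each of the two cones is a product of at most $N$ factors $\mathbb S^2_+$ or $[0,\infty)$.

## 3. Networks

### 3.1. The gate

Our only nonlinear operation is the homogeneous Huber function

$$h(a,t):=\max\{2\alpha a-\beta t\mid\alpha^2\le\beta\le1\}=\begin{cases}a^2/t,&|a|\le t,\ t>0,\\ 2|a|-t,&\text{otherwise.}\end{cases}\tag{4}$$

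It is positively homogeneous and even in $a$, and

$$|h(a,t)-h(a',t')|\le2|a-a'|+|t-t'|.$$

Minimising $s+a^2/(t+s)$ over $s\ge\max\{0,-t\}$ shows that

$$u\ge h(a,t)\iff\begin{pmatrix}u-s&a\\a&t+s\end{pmatrix}\in\mathbb S^2_+\ \text{ for some }s\ge0.\tag{5}$$

### 3.2. Connecting gates

Below, $h$, absolute values and inequalities act componentwise on real vectors and coefficient matrices.

**Definition 3.1:** A *network* with input $x\in\mathbb R^m$ and $N$ gates is a system

$$u=H(x,u):=h(L_0x+Lu,\ M_0x+Mu),\qquad u\in\mathbb R^N,\tag{6}$$

whose *gain matrix* $K:=2|L|+|M|$ has spectral radius less than $1/4$, together with a linear output $C_0x+Cu$.

Let $\pi$ be any positive multiple of $(I-4K^T)^{-1}(1,\dots,1)^T$. Then

$$\pi>0,\qquad K^T\pi\le\pi/4.\tag{7}$$

Since $|H(x,u)-H(x,u')|\le K|u-u'|$, the map $H(x,\cdot)$ is a contraction in the norm $\pi^T|u|$. Hence (6) has a unique solution $u(x)$. We say that the network *computes* $\Phi(x):=C_0x+Cu(x)$. By uniqueness, $\Phi$ is positively homogeneous and $\Phi(0)=0$.

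Networks may be placed side by side, or the output of one may be fed into another. The resulting gain matrix is block triangular with the original diagonal blocks, so the result is again a network. The numbers of gates add, and linear operations need no gates.

### 3.3. Conversion to cone programs

For $\xi\in\mathbb R^N$, let $W(\xi)$ be the set of $(\alpha,\beta,\gamma)\in\mathbb R^{3N}$ with

$$\begin{pmatrix}\beta_i&\alpha_i\\\alpha_i&\gamma_i\end{pmatrix}\in\mathbb S^2_+,\quad\gamma_i-\beta_i\ge0\quad(i=1,\dots,N),\qquad\gamma-2L^T\alpha+M^T\beta=\xi.$$

**Lemma 3.2:** *Suppose $|\xi-\pi|\le\pi/3$. Then every point of $W(\xi)$ has $|\alpha|,\beta,\gamma\le2\pi$, and some point satisfies all the conic constraints strictly. Moreover,*

$$\xi^Tu(x)=\max\{2\alpha^TL_0x-\beta^TM_0x\mid(\alpha,\beta,\gamma)\in W(\xi)\},\tag{8}$$

*and the maximum is attained at a point with $\gamma>0$.*

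**Proof:** The conic constraints say that $\gamma_i\ge0$ and $(\alpha_i,\beta_i)=\gamma_i(\bar\alpha_i,\bar\beta_i)$ for some $\bar\alpha_i^2\le\bar\beta_i\le1$. Fix any such $\bar\alpha,\bar\beta$. The linear constraint becomes

$$\gamma=\xi+G^T\gamma,\qquad G:=2\operatorname{diag}(\bar\alpha)L-\operatorname{diag}(\bar\beta)M.$$

We have $|G|\le K$. By (7), $G^T$ therefore has norm at most $1/4$ with respect to $\max_i|\gamma_i|/\pi_i$. So there is a unique solution, and it satisfies

$$|\gamma|\le\tfrac{16}{9}\pi,\qquad\gamma\ge\xi-\tfrac49\pi>0.$$

Thus every choice of $\bar\alpha,\bar\beta$ gives exactly one point of $W(\xi)$, and the bounds follow. The choice $\bar\alpha_i=0$, $\bar\beta_i=1/2$ gives a strictly feasible point.

For any $u\in\mathbb R^N$ and any point of $W(\xi)$, formula (4) gives

$$\begin{aligned}\xi^Tu-(2\alpha^TL_0x-\beta^TM_0x)&=\gamma^Tu-2\alpha^T(L_0x+Lu)+\beta^T(M_0x+Mu)\\&\ge\gamma^T(u-H(x,u)).\end{aligned}\tag{9}$$

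At $u=u(x)$ the right-hand side vanishes. Equality holds there if each $(\bar\alpha_i,\bar\beta_i)$ is a maximiser in (4) for the arguments of gate $i$. This proves (8). □

**Theorem 3.3:** *Let a network with $N$ gates compute $\Phi:\mathbb R^m\to\mathbb R^k$.*

*(i) For each $x$, the vector $u(x)$ is the unique minimiser of $\pi^Tu$ subject to $u\ge H(x,u)$. By (5), this is a second-order cone program with $2N$ cones, in which $x$ enters only the constant terms.*

*(ii) If $g:\mathbb R^k\to\mathbb R$ has a representation of size $N'$, then $g\circ\Phi$ has one of size $2(N+m)+N'$. If $g$ is linear, the same holds with $N'=1$, and with $c=0$ in both $f$ and $\nu$.*

**Proof:** (i) Take $\xi=\pi$ and a maximiser in (8) with $\gamma>0$. Then (9) reads

$$\pi^Tu-\pi^Tu(x)\ge\gamma^T(u-H(x,u)).$$

So $u(x)$ is optimal, and every optimal $u$ solves (6).

(ii) Write $g=g_1-g_2$ with $g_j(z)=\max_{p\in V_j}\langle B_j^*z+c_j,p\rangle$ satisfying (A). A linear function has this form with $V_j=\{1\}\subset[0,\infty)$ and $c_j=0$. Add to the network the $m$ gates $h(x_l,0)$, whose values are not used.

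As the $V_j$ are bounded, we may scale $\pi$ so that $|C^TB_jp|\le\pi/3$ for all $p\in V_j$ and $j=1,2$. Put $\xi_j(p):=\pi+C^TB_jp$. Then

$$g_j(\Phi(x))+\pi^Tu(x)=\max_{p\in V_j}\big[\langle B_j^*C_0x+c_j,p\rangle+\xi_j(p)^Tu(x)\big].$$

Insert (8), and introduce variables for the slacks $\gamma_i-\beta_i$. Because $\xi_j$ is affine, the joint maximum has the form (1), with $2(N+m)$ additional cones. The difference of the two functions is $g\circ\Phi$. Condition (A) follows from Lemma 3.2.

For (B), delete redundant equations, so that $A^*$ is injective. The variable $\alpha_i$ of the added gate $h(x_l,0)$ occurs in no equation, and contributes $2\alpha_ix_l$ to the objective. Hence $B$ maps the null space of $A$ onto $\mathbb R^m$. If $B^*x+A^*\lambda=0$, it follows that $x=0$, and then $\lambda=0$. □

## 4. Exact spectral cut-offs

### 4.1. Arithmetic

A network has no constants. We therefore supply an additional scalar input $t$, called the *unit*, and describe computations for $t=1$. If a network sends $(y,1)$ to $\Psi(y)$ for all $y\in Y$, then by homogeneity it sends

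$$(y,t)\mapsto t\,\Psi(y/t)\quad(t>0,\ y/t\in Y),\qquad(0,0)\mapsto0.\tag{10}$$

The unit may itself be the output of an earlier network. The following operations are available.

(a) Since $|a|=h(a,0)/2$, a maximum or minimum of two scalars takes one gate, and $\|y\|_1$ takes $d$ gates.

(b) If $s>0$ and $|a|,|b|\le s$, then
$$ab/s=h((a+b)/2,s)-h((a-b)/2,s).$$
This gives products of scalars bounded by a known constant. It also gives the quotient $a/s$ when $|a|\le s$ and $s\ge1$.

(c) Put $\operatorname{sq}(y,s):=\sum_jh(\ell_j(y),s)q_j$. By (2), this equals $y^2/s$ when $s>0$ and $\|y\|_2\le s$. For a constant $R\ge\|y\|_2,\|z\|_2$, we obtain with $2\tau$ gates
$$y\circ z=R\big[\operatorname{sq}((y+z)/2,R)-\operatorname{sq}((y-z)/2,R)\big].\tag{11}$$
A scalar $\omega$ multiplies $z$ as $(\omega e)\circ z$.

If $y=0$, the right-hand side of (11) is zero for *every* $z$, because $h$ is even. This lets us discard the output of a network that was run outside its intended range.

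### 4.2. The sign

Put $\epsilon:=1/(20d^4)$. The next lemma is the only place where feedback is used.

**Lemma 4.1:** *There is a network with $O(\tau)$ gates that computes $\operatorname{sign}y$ whenever $1-\epsilon\le|\zeta_i(y)|\le1$ for all $i$.*

**Proof:** We first compute $|y|$ under the weaker assumption $1-2\epsilon\le|\zeta_i(y)|\le1$. Form $y^2$ by (c), and consider the $\tau$ gates

$$u_j=h(\ell_j(z),\epsilon),\qquad z:=\tfrac14(e-y^2)+\epsilon\sum_lu_lq_l.$$

Their gain matrix has entries $2\epsilon|\ell_j(q_l)|$. By (2), its row sums are at most $4\epsilon d^4=1/5$, so this is a network.

The element $z^*:=(e-|y|)/2$ satisfies $\|z^*\|_2\le\epsilon$ and $z^*=\frac14(e-y^2)+(z^*)^2$. Hence $u_j=h(\ell_j(z^*),\epsilon)$ solves the system, with $z=z^*$. By uniqueness, the output $e-2z$ equals $|y|$.

Now let $y$ be as in the statement. The eigenvalues of $y+|y|-e$ lie in $[1-2\epsilon,1]\cup\{-1\}$, and

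$$\operatorname{sign}y=y+|y|-\big|\,y+|y|-e\,\big|.$$

Two copies of the above network therefore suffice. □

### 4.3. Averaging over thresholds

A fixed threshold may coincide with an eigenvalue. We try $r+1$ thresholds, and average over those that are far enough from the spectrum.

**Lemma 4.2:** *For each $\eta\in(0,1]$ there is a network $\operatorname{cut}_\eta$ with $O(r\tau\log(d/\eta))$ gates and the following property. If $y=\sum_iy_ic_i$ in a Jordan frame and $\|y\|_2\le3$, then $\operatorname{cut}_\eta(y)=\sum_iw_ic_i$, where*

$$0\le w_i\le1,\qquad w_i=0\ \text{ if }y_i\le0,\qquad w_i=1\ \text{ if }y_i\ge\eta.$$

**Proof:** Let $P(a):=(3a-a^3)/2$ be the Newton–Schulz polynomial [7]. It maps $[-1,1]$ into itself, is odd and preserves signs. Also

$$P(a)\ge\tfrac{11}8a\quad(0\le a\le\tfrac12),\qquad1-P(a)\le\tfrac58(1-a)\quad(\tfrac12\le a\le1).$$

So there is $T=O(\log(d/\eta))$ such that $T$ iterations of $P$ take each $a$ with $\eta/(8(r+1))\le|a|\le1$ to within $\epsilon/(4r)$ of $\operatorname{sign}a$.

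For $j=0,\dots,r$, put $\theta_j:=(j+\frac12)\eta/(r+1)$. Apply $P$ repeatedly, $T$ times, to $(y-\theta_je)/4$, and call the result $z_j$. All iterates have $\|\cdot\|_2\le1$, so this takes $O(T\tau)$ gates. Then compute

$$\delta_j:=\operatorname{tr}(e-z_j^2),\qquad\omega_j:=\min\{1,\max\{0,2-2\delta_j/\epsilon\}\}.$$

One of the $r+1$ open intervals of length $\eta/(r+1)$ centred at the $\theta_j$ contains no $y_i$. For that $j$ we have $\delta_j\le\epsilon/2$, and so $\omega_j=1$. The numbers

$$\bar\omega_j:=\max_{l\le j}\omega_l-\max_{l<j}\omega_l,\qquad\bar\omega_0:=\omega_0,$$

therefore satisfy $0\le\bar\omega_j\le\omega_j$ and $\sum_j\bar\omega_j=1$.

Let $s_j$ be the output of the network of Lemma 4.1 on $z_j$, and define

$$\operatorname{cut}_\eta(y):=\sum_j\bar\omega_j\,(e+s_j)/2,$$

with the products formed by (11). Terms with $\bar\omega_j=0$ vanish, whatever $s_j$ is. If $\bar\omega_j>0$, then $\delta_j<\epsilon$, so every eigenvalue $a$ of $z_j$ has $0\le1-|a|\le1-a^2<\epsilon$. In that case Lemma 4.1 applies, and

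$$(e+s_j)/2=\sum_{i:\,y_i>\theta_j}c_i.$$

Thus $w_i$ is the sum of the $\bar\omega_j$ with $\theta_j<y_i$. Since $0<\theta_j<\eta$, the claim follows. □

## 5. Deflation

### 5.1. The idea

One cut-off resolves the spectrum only to a fixed relative accuracy. Shrinking the unresolved part by a constant factor in each round would never give an exact answer. We therefore take the *actual norm* of the unresolved part as the unit for the next round. However small that norm is, a further eigenvalue then becomes visible.

### 5.2. The positive part

**Lemma 5.1:** *The map $x\mapsto x_+$ is computed on all of $\mathcal J$ by a network with $O(r^2\tau\log d)$ gates.*

**Proof:** We describe one round, with input $y$ and unit $t=\|y\|_1$. For $t=1$, (3) gives $1/(2d)\le\|y\|_2\le1$. Compute

$$w^\pm:=\operatorname{cut}_{1/(2d)}(\pm y),\qquad z:=w^+\circ y,\qquad y':=y-(w^++w^-)\circ y.$$

In a frame of $y$, a positive eigenvalue $y_i$ is replaced by $(1-w_i^+)y_i$, and a negative one by $(1-w_i^-)y_i$. Zero eigenvalues stay zero. Hence $y_+=z+y'_+$. An eigenvalue of largest modulus is replaced by zero, so $y'$ has fewer non-zero eigenvalues than $y$.

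By (10) the same holds for every $y\ne0$, while $y=0$ gives $z=y'=0$. Starting from $x$, after $r$ rounds the remainder is zero. The sum of the elements $z$ is then $x_+$. □

### 5.3. The eigenvalues

Fix $k\in\{1,\dots,r\}$, and put $\theta:=1/(12dr)$ and $\eta:=\theta/8$. One round acts on a pair $(y,t)$ with $\|y\|_2\le t$. As before, we state it for $t=1$.

**Algorithm 5.1:** One round for the $k$-th eigenvalue

1. Set $s_0:=0$ and $J:=\lceil\log_2(1/\eta)\rceil$. For $j=0,\dots,J-1$, let $g_j$ be the number $2\operatorname{tr}\operatorname{cut}_\eta(y-s_je)-2k+1$ clipped to $[-1,1]$, and set $s_{j+1}:=s_j+2^{-j-1}g_j$. Put $s:=s_J$.
2. Compute
$$w^+:=\operatorname{cut}_\eta(y-(s+2\eta)e),\quad w^-:=\operatorname{cut}_\eta((s-2\eta)e-y),\quad w:=e-w^+-w^-.$$
3. Compute $\mu:=\operatorname{tr}(w\circ y)/\operatorname{tr}w$, then $v:=w\circ(y-\mu e)$ and $\sigma:=\|v\|_1$.
4. Output $\mu$, $y':=v+2\sigma(w^+-w^-)$ and $t':=3\sigma$.

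Fix a Jordan frame. We call $y=\sum_iy_ic_i$ *ordered* if $y_i\ge y_k$ for $i<k$ and $y_i\le y_k$ for $i>k$. An index $i$ is *near* for $(y,t)$ if $|y_i-y_k|<\theta t$.

**Lemma 5.2:** *Algorithm 5.1 is carried out by a network with $O(r\tau\log^2d)$ gates. If $y$ is ordered and $\|y\|_2\le t$, then $y'$ is ordered in the same frame, $\|y'\|_2\le t'$, and $y_k'=y_k-\mu$. If $t'>0$, the near indices of $(y',t')$ form a proper subset of those of $(y,t)$.*

**Proof:** By (10) we may assume $t=1$. Since $|s_j|\le1$, all arguments of the cut-offs have norm at most $3$.

*Step 1 locates $y_k$.* If $y_k\ge s_j+\eta$, the trace is at least $k$, so $g_j=1$. If $y_k\le s_j$, it is at most $k-1$, so $g_j=-1$. Otherwise $|s_j-y_k|<\eta$. In each case the bound

$$|s_j-y_k|\le2^{-j}+\eta$$

passes from $j$ to $j+1$, and it holds for $j=0$. Hence $|s-y_k|\le2\eta$.

*The weights.* By Lemma 4.2, $w_i^+=0$ if $y_i\le y_k$, and $w_i^+=1$ if $y_i\ge y_k+\theta$. The symmetric statements hold for $w^-$. Thus $0\le w_i\le1$, $w_k=1$, and $w_i=0$ unless $i$ is near.

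In particular $|\operatorname{tr}(w\circ y)|\le\operatorname{tr}w$ and $\operatorname{tr}w\ge1$, so (b) yields $\mu$. Also $|\mu|\le1$, $\|v\|_2\le2$ and $\sigma\le4d$, so (c) yields the products. There are $O(\log d)$ cut-offs, which gives the number of gates.

*The order is preserved.* We have $y_k'=v_k=y_k-\mu$. By (3), $|v_i|\le\sigma$ for all $i$, so $\|y'\|_2\le3\sigma=t'$. Direct substitution gives

$$y_i'-y_k'=\begin{cases}w_i(y_i-y_k)+(1-w_i)(2\sigma-v_k),&i<k,\\ w_i(y_i-y_k)-(1-w_i)(2\sigma+v_k),&i>k.\end{cases}$$

In each line the two terms have the same sign. Hence $y'$ is ordered, and

$$|y_i'-y_k'|\ge w_i|y_i-y_k|+(1-w_i)\sigma.\tag{12}$$

*The near set shrinks.* If $i$ is not near for $(y,1)$, then $w_i=0$. So (12) gives $|y_i'-y_k'|\ge\sigma\ge\theta t'$, and $i$ is not near for $(y',t')$.

Finally, put $D:=\max_iw_i|y_i-y_k|$. Since $\operatorname{tr}w\ge1$, we have $|\mu-y_k|\le rD$. Therefore $\|v\|_2\le(r+1)D\le2rD$, and by (3)

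$$t'=3\sigma\le12drD=D/\theta.$$

Suppose $t'>0$. Then $D>0$, so an index $i$ attaining $D$ has $w_i>0$ and is near for $(y,1)$. By (12), $|y_i'-y_k'|\ge D\ge\theta t'$, so it is not near for $(y',t')$. □

We can now state and prove the main result.

**Theorem 5.3:** *Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ and dimension $d$, and let $\tau\le2d^2$ be as in (2).*

*(i) Each eigenvalue $\zeta_k$ is computed on all of $\mathcal J$ by a network with $O(r^2\tau\log^2d)$ gates. Each $\zeta_k$, and each function $x\mapsto\langle a,x_+\rangle$, has a representation of size $O(r^2\tau\log^2d)$.*

*(ii) There is a second-order cone program with $O(r^3\tau\log^2d)$ cones whose constant terms are linear in $x$ and whose other data do not depend on $x$. It is solvable for every $x\in\mathcal J$, and a fixed linear map takes $x$ and any optimal solution to $(\zeta_1(x),\dots,\zeta_r(x),x_+)$.*

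*(iii) For $\mathcal J=\mathbb S^n$ the two bounds are $O(n^5\log^2n)$ and $O(n^6\log^2n)$. The representations of the eigenvalues and of the entries of $x_+$, and the program in (ii), have rational data computable in time polynomial in $n$.*

**Proof:** Start from $(y,t)=(x,\|x\|_1)$, which is ordered in a frame giving the spectral decomposition of $x$. Run $r$ rounds of Algorithm 5.1.

While $t>0$, the index $k$ is near. By Lemma 5.2 the number of near indices, initially at most $r$, drops in every round that ends with $t>0$. Once $t=0$, we have $y=0$, and all later outputs vanish. So $t=0$ and $y=0$ after $r$ rounds. Since $y_k'=y_k-\mu$ in each round, $\zeta_k(x)$ is the sum of the outputs $\mu$.

This gives the network in (i). The representations follow from Theorem 3.3(ii) and Lemma 5.1. For (ii), place the $r$ eigenvalue networks and the network of Lemma 5.1 side by side, and apply Theorem 3.3(i).

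For (iii) we have $\tau\le2n^3$. The construction consists of polynomially many gates and linear operations, with rational constants of $O(\log n)$ bits. The matrices in (6) and the output map therefore have polynomial encoding length and can be formed in polynomial time. The vector $\pi$ is obtained by solving one rational linear system and scaling. □

## 6. Applications

### 6.1. Eliminating cones of higher rank

The following hypothesis is [15, Assumption 3.9]. The condition $b>0$ is forced by (A).

**Corollary 6.1:** *Let $f$ and $\nu$ be functions on $\mathbb R^m$ of the form (1). Suppose that, for each of them,*

$$\mathcal K=\prod_i\mathcal K_i,\qquad Ap=(\langle a_i,p_i\rangle)_i,\qquad a_i\in\operatorname{int}\mathcal K_i,\qquad b>0,$$

*with arbitrary symmetric cones $\mathcal K_i$. Then $f-\nu$ has a representation of size $O(m+\sum_ir_i^2\tau_i\log^2d_i)$, where the sum runs over the factors of both cones. This is polynomial in $m$ and the dimensions of the cones.*

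**Proof:** Let $Q_i$ be the quadratic representation of $a_i^{-1/2}$. It is self-adjoint, maps $\mathcal K_i$ onto itself, and sends $a_i$ to the unit element [3]. The substitution $p_i=b_iQ_i\tilde p_i$ turns the $i$-th constraint into $\operatorname{tr}\tilde p_i=1$. Hence

$$f(y)=\sum_ib_i\,\zeta_1\big(Q_i(B^*y+c)_i\big),$$

and likewise for $\nu$. Replace $c$ by $y_0c$. By Theorem 5.3, the difference is then computed by a network of the stated size with input $(y,y_0)$. Apply Theorem 3.3(ii) and set $y_0=1$, which preserves (A) and (B). □

### 6.2. Spectral functions

Up to an additive polynomial term, a spectral function is as easy to represent as its restriction to a frame. No convexity is needed.

**Corollary 6.2:** *Let $\phi:\mathbb R^r\to\mathbb R$ be invariant under permutations, and put $g(x):=\phi(\zeta_1(x),\dots,\zeta_r(x))$. If $\phi$ has a representation of size $N$, then $g$ has one of size $N+O(r^3\tau\log^2d)$. If $g$ has a representation of size $N$, then $\phi$ has one of size $N+2r$.*

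**Proof:** Apply Theorem 3.3(ii), first to the network computing all the eigenvalues, and then to the linear map $z\mapsto\sum_iz_ic_i$ for a fixed frame. □

### 6.3. Minkowski differences

**Corollary 6.3:** *Let $S$ be one of the following sets of real $n\times n$ matrices:*

*(i) $\{p\in\mathbb S^n\mid0\preceq p\preceq I,\ \operatorname{tr}p=k\}$, where $k\in\{1,\dots,n\}$;*

*(ii) the unit ball of the operator norm or of the nuclear norm;*

*(iii) the convex hull of $SO(n)$.*

*Then $S+S_1=S_2$, where $S_1$ and $S_2$ are linear images of compact affine sections of products of $O(n^5\log^2n)$ half-lines and three-dimensional second-order cones.*

**Proof:** It suffices to compute the support function of $S$ by a network with $O(n^5\log^2n)$ gates. Theorem 3.3(ii) then writes it as $f-\nu$ with $c=0$, so that $f$ and $\nu$ are the support functions of sets $S_2$ and $S_1$ of the required kind.

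In case (i) the support function is $\sum_{i\le k}\zeta_i(x)=k\zeta_k(x)+\operatorname{tr}(x-\zeta_k(x)e)_+$.

For the other cases, let $X$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. The matrix

$$\hat X:=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$$

has the eigenvalues $\pm\sigma_i$. The support functions in (ii) are $\operatorname{tr}\hat X_+$ and $\zeta_1(\hat X)$.

In case (iii) the support function is $\sigma_1+\dots+\sigma_{n-1}+\sigma_n\operatorname{sign}\det X$; see [10]. We have $\sigma_n=\zeta_n(\hat X)$, so only the last term remains to be computed. The upper right block of

$$\hat X-(\hat X-\sigma_ne)_++(-\hat X-\sigma_ne)_+$$

equals $\sigma_nU$, where $U$ is an orthogonal polar factor of $X$. For an orthogonal matrix, Newton's identities give the determinant from the traces of its powers with $O(n^4)$ scalar products. All intermediate values are bounded by a constant depending only on $n$, so (b) of Section 4.1 applies. Run this network with input $\sigma_nU$ and unit $\sigma_n$. By (10) it returns $\sigma_n\det U=\sigma_n\operatorname{sign}\det X$, also when $\sigma_n=0$. □

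For comparison, the description of the set in (iii) by linear matrix inequalities in [10] uses matrices of order $2^{n-1}$.

## 7. Concluding observations

Eliminating the cones of higher rank preserves the function, but weakens the optimality condition $0\in\partial f(y)-\partial\nu(y)$ used in [15]. This cannot be avoided. Suppose $\zeta_1=f-\nu$ is a representation on $\mathbb S^n$ with $n\ge3$, and let $\Delta$ be the set of unit-trace positive semidefinite matrices. Then

$$\partial f(0)=\Delta+\partial\nu(0).$$

The left-hand side is a linear image of a compact affine section of the cone of $f$. By [4], $\partial\nu(0)$ is therefore not a single point, and $\partial f(0)-\partial\nu(0)$ strictly contains $\Delta$. For some $z$, the origin thus satisfies the condition for $\zeta_1-\langle z,\cdot\rangle$ without being a minimiser.

Two further limitations concern our construction. Its coefficients have polynomial encoding length, but may be exponentially large. We also have no reason to believe that the exponent $5$ is optimal.

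The main question left open is whether Corollary 6.1 holds for arbitrary $A$. A positive answer with a polynomial-time construction would reduce the exact evaluation of the semidefinite programs (1) to the evaluation of two second-order cone programs.
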